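\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\de}{d_{\rm e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Communication Censoring without Growing Batches:\\
Exact Convergence and a Square-Root Law for Uploads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In communication-censored distributed stochastic gradient descent (CSGD), a worker either uploads its current stochastic gradient or stays silent, and the server reuses the last gradient it received. The known analysis needs growing batches and vanishing thresholds. This paper determines what censoring achieves with batch-size one. First, the CSGD test is unbiased in equilibrium at every threshold, because it swaps two exchangeable gradients. If the noise is sufficiently spread, CSGD with a \emph{constant} threshold therefore attains the exact optimal value, at rate $O(1/K)$ under the Polyak-\L ojasiewicz condition. Second, no rule that forgets its censored samples saves more than a constant factor of the uploads in the worst case. Third, one inner product with a local balance vector removes this barrier. The resulting method, \textbf{BCSGD}, keeps the rate of SGD and, for bounded noise, makes $\tilde O(\sqrt{\de K})$ uploads per worker in $K$ iterations. Here $\de$ is at most the dimension and equals one for linear models. For nonconvex problems the uploads drop from order $\epsilon^{-4}$ to $\tilde O(\sqrt{\de}\,\epsilon^{-3})$. Finally, at any constant step-size this square-root law is optimal up to logarithms among all censoring rules, even those that know the future samples.
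\end{abstract}

\section{Introduction}

Let one server and $M$ workers cooperate to solve
\begin{equation}\label{eq:obj}
\min_{\x\in\mathbb{R}^d}~F(\x):=\sum_{m=1}^M F_m(\x),\qquad F_m(\x):=\E_{\xi_m}\big[f_m(\x;\xi_m)\big],
\end{equation}
where only worker $m$ can sample $\xi_m$. At iteration $k$ the server broadcasts $\x^{k-1}$. Worker $m$ draws one fresh independent sample $\xi_m^k$ and computes $\nabla_m^k:=\nabla f_m(\x^{k-1};\xi_m^k)$. A \emph{censoring rule} decides whether this vector is uploaded, and the server runs
\begin{equation}\label{eq:server}
\hat\nabla_m^k=\begin{cases}\nabla_m^k,&\text{worker $m$ uploads},\\ \hat\nabla_m^{k-1},&\text{otherwise},\end{cases}
\qquad\quad
\x^k=\x^{k-1}-\alpha^k\sum_{m=1}^M\hat\nabla_m^k .
\end{equation}
A rule chooses only \emph{when} to upload. It never averages, reweights or corrects a message. A batch of fixed size can be treated as one sample.

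The CSGD method of Li, Chen, Li, Wu and Ling \cite{csgd} uploads if and only if
\begin{equation}\label{eq:csgd}
\|\nabla_m^k-\hat\nabla_m^{k-1}\|^2>\tau_m^k .
\end{equation}
Noise seems to create a dilemma for this test. A threshold below the noise level censors almost nothing. A threshold above it leaves a gradient error of order $\sqrt{\tau_m^k}$, which suggests an error floor. The way out in \cite{csgd} is to remove the noise with a geometrically growing batch. We ask what censoring can do when the noise stays. Can it converge exactly, and how many uploads does it need to keep the rate of SGD?

\subsection{Prior art}

Test \eqref{eq:csgd} is the send-on-delta rule of sensor networks \cite{sod}. Lazily aggregated gradient (LAG) \cite{lag} applies it to exact gradients. The 3PC framework \cite{3pc} gives lazy aggregation the rates of gradient descent, and points out how hard it is to predict how often a trigger fires. For stochastic gradients, \cite{csgd} proves convergence when the inverse batch-sizes and the additive part of the threshold are both summable. LASG \cite{lasg}, the closest work with a fixed batch, uses triggers that evaluate one sample at two points. Its guaranteed saving is a constant factor. We know of no earlier rule for \eqref{eq:server} that keeps the rate of SGD with a fixed batch and a vanishing fraction of uploads.

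Other methods change the message. Local SGD \cite{local}, dynamic batching \cite{yujin} and LENA \cite{lena} transmit vectors accumulated over many samples, and optimal client sampling \cite{ocs} reweights what is transmitted. If an average of arbitrarily many gradients costs as much as a single gradient, logarithmically many uploads suffice under the Polyak-\L ojasiewicz condition \cite{csgd,yujin}. We do not improve on that count. Our results separate the part of the saving that is due to censoring from the part that is due to averaging. The distinction also matters when single gradients are sparse or of low rank while their averages are not.

We borrow several ideas. Triggering on an accumulated error goes back to integral sampling \cite{area}. Our test is a Metropolis filter \cite{metropolis} in which a rejection reverses the direction of motion, as in the guided walk \cite{guided}. Keeping partial sums small by online decisions is the subject of discrepancy theory \cite{als}. There, \cite{lss} preserves a Gaussian law exactly, and \cite{sv} confines a symmetric random walk by discarding steps. Related balancing methods give square-root compression of samples \cite{thinning} and better data orders for SGD \cite{grab}. Our setting differs in that a censored sample is replaced by a stale one, and past decisions change the law of future gradients. The proofs use the Poisson equation method \cite{bmp}, a forward-backward martingale argument in the spirit of \cite{lz}, and relative entropy.

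\subsection{Our contributions}

Our starting point is that \eqref{eq:csgd} is symmetric in the new gradient and the stale one. We also introduce \emph{Balanced} CSGD (BCSGD), in which worker $m$ keeps a vector $e_m$ and uploads if and only if
\begin{equation}\label{eq:bcsgd}
\|\Delta_m^k\|^2+2\ip{e_m}{\Delta_m^k}>\tau_m^k,\qquad \Delta_m^k:=\nabla_m^k-\hat\nabla_m^{k-1}+w_m^k .
\end{equation}
Here $w_m^k$ is a Gaussian dither and $\tau_m^k$ is exponentially distributed. A silent worker adds $\Delta_m^k$ to $e_m$. Neither $e_m$ nor $w_m^k$ is ever transmitted. The results are as follows.
\begin{enumerate}
\item[\bf c1)] CSGD needs neither growing batches nor vanishing thresholds. Under a spread condition on the noise, it converges exactly with batch-size one and a constant threshold, and its upload frequency has an explicit formula (Theorem~\ref{thm:csgd}).
\item[\bf c2)] BCSGD has the rate of SGD up to an absolute constant, while each worker uploads in a fraction of about $\sqrt{\alpha L\de}$ of the iterations, where $L$ is the smoothness constant (Theorems~\ref{thm:bcsgd} and~\ref{thm:nonconvex}). No similarity or heterogeneity of the workers is assumed.
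\item[\bf c3)] Rules that forget censored samples, such as those of LAG, CSGD and LASG, save at most a constant factor in the worst case (Theorem~\ref{thm:forget}). At a constant step-size, no rule improves on the square-root law by more than logarithms (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{BCSGD development}

Time is divided into \emph{stages} $s=0,1,\ldots$ of lengths $n_s$. Stage $s$ starts after iteration $k_s:=\sum_{i<s}n_i$ and uses the step-size $\gamma/n_s$. For CSGD the stages only describe a staircase step-size. BCSGD also restarts its balance vector at each stage; see Algorithm~\ref{alg}. It computes one gradient per iteration, at the current iterate.

The algorithm uses the smoothness constants $L_m$, noise levels $G_m$, curvature matrices $A_m(\xi)$ and effective dimension $\de$ of Assumption~\ref{ass:local} below. We write $L:=\sum_mL_m$ and $G^2:=\sum_mG_m^2$. The choice $A_m\equiv I$, $\de=d$ is valid whenever the sample gradients are Lipschitz.

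\begin{algorithm}[t]
\caption{Balanced Communication-Censored SGD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\x^0$, stage lengths $\{n_s\}$, $\gamma=1/(64L)$.
\FOR{stages $s=0,1,\ldots$}
\STATE Set $n=n_s$ and compute $c_m$ from \eqref{eq:control}.
\FOR{iterations $k=k_s+1,\ldots,k_s+n$}
\STATE Server broadcasts $\x^{k-1}$.
\FOR{workers $m=1,\ldots,M$}
\STATE Draw $\xi_m^k$ and compute $\nabla_m^k$.
\IF{$k=k_s+1$}
\STATE Upload $\nabla_m^k$, set $\hat\xi_m=\xi_m^k$, and draw $e_m\sim\mathcal N(0,c_mI)$.
\ELSE
\STATE Draw $w_m^k\sim\mathcal N\big(0,\frac{c_m}{2n}[A_m(\xi_m^k)+A_m(\hat\xi_m)]\big)$, and draw $\tau_m^k$ exponential with mean $2c_m$.
\STATE If \eqref{eq:bcsgd} holds, upload $\nabla_m^k$ and set $\hat\xi_m=\xi_m^k$. Otherwise set $e_m\leftarrow e_m+\Delta_m^k$.
\ENDIF
\ENDFOR
\STATE Server applies \eqref{eq:server} with $\alpha^k=\gamma/n$.
\ENDFOR
\ENDFOR
\end{algorithmic}
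\end{algorithm}

\subsection{BCSGD parameters}

\noindent\textbf{The stage length $n_s$.} Equal lengths give a constant step-size. Geometric lengths give the usual step-size of order $1/k$.

\noindent\textbf{The control-size $c_m$.} In a stage of length $n$ we set
\begin{equation}\label{eq:control}
\bar d:=\de+\log n,\qquad c:=\frac{nG^2}{\bar d},\qquad c_m:=\frac c2\Big(\frac{L_m}{L}+\frac{G_m^2}{G^2}\Big),
\end{equation}
so that $\sum_mc_m=c$. The thresholds thus \emph{grow} as the step-size decreases.

\noindent\textbf{The dither $w_m^k$.} It hides from the test the small changes that the moving iterate causes in the gradients. It acts only in the directions in which the two sample losses are curved.

\subsection{Motivation of the censoring rule}

Suppose that the iterate is frozen. Both tests then preserve a product law.

\begin{lemma}[Swap invariance]\label{lem:swap}
Fix $m$ and $\x$, and write $g(\xi)=\nabla f_m(\x;\xi)$. Let the held sample $a$ and the new sample $b$ be independent copies of $\xi_m$.
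\begin{enumerate}
\item[(i)] Let $\tau$ be independent of $(a,b)$. Exchanging $a$ and $b$ when $\|g(b)-g(a)\|^2>\tau$ preserves the law of $(a,b)$.
\item[(ii)] Let $e\sim\mathcal N(0,c_mI)$, $z\sim\mathcal N(0,I)$, an exponential $\tau$ with mean $2c_m$, and $(a,b)$ be independent. Let $\Sigma(a,b)=\Sigma(b,a)\succeq0$ and $\Delta=g(b)-g(a)+\Sigma(a,b)^{1/2}z$. Replace $(e,a,b,z)$ by $(e,b,a,-z)$ if $\|\Delta\|^2+2\ip e\Delta>\tau$, and by $(e+\Delta,a,b,z)$ otherwise. This preserves the law of $(e,a,b,z)$.
\end{enumerate}
\end{lemma}

By (i), in equilibrium the stale gradient of CSGD has the same law as a fresh one, however skewed the noise is. Unusual gradients are uploaded more often, but they are also replaced sooner, and the two effects cancel exactly.

Part (ii) suggests the square-root law. Take one worker and ignore the dither. The censoring errors $\nabla_m^k-\hat\nabla_m^k$ add up to the change in $e_m$, which has norm of order $\sqrt{c_md}$ at all times. The upload probability is the expected total variation distance between $\mathcal N(0,c_mI)$ and $\mathcal N(\Delta,c_mI)$, which is $O(G/\sqrt{c_m})$. SGD itself accumulates noise of size $G\sqrt n$ in $n$ iterations. Matching the two errors gives the upload frequency $\sqrt{d/n}$. This is only a heuristic, since the true iterate moves and depends on the censoring decisions. The next section treats the actual algorithms.

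\section{Theoretical results}

We write $\|v\|_A^2=\ip v{Av}$, $F^*=\inf F$ and $F_0=F(\x^0)-F^*$, and we assume $F^*>-\infty$. The letter $C$ denotes absolute constants. All proofs are in the appendices.

\begin{assumption}[Local functions]\label{ass:local}
There are $L_m,G_m>0$ and $\de\ge1$ such that the following hold.
\begin{enumerate}
\item Smoothness: there are measurable matrices $0\preceq A_m(\xi)\preceq I$ with $\tr A_m(\xi)\le\de$ such that, for all $\x,\mathbf y,v,\xi$,
\begin{equation}\label{eq:smooth}
|\ip{\nabla f_m(\x;\xi)-\nabla f_m(\mathbf y;\xi)}{v}|\le L_m\|\x-\mathbf y\|_{A_m(\xi)}\|v\|_{A_m(\xi)}.
\end{equation}
\item Bounded variance: $\E\nabla f_m(\x;\xi_m)=\nabla F_m(\x)$ and $\E\|\nabla f_m(\x;\xi_m)-\nabla F_m(\x)\|^2\le G_m^2$ for all $\x$.
\end{enumerate}
\end{assumption}

Put $\bar A=\sum_m(L_m/L)\E A_m(\xi_m)$. Then $\bar A\preceq I$ and $\tr\bar A\le\de$, and integrating \eqref{eq:smooth} gives
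\begin{equation}\label{eq:upper}
F(\x+v)\le F(\x)+\ip{\nabla F(\x)}v+\tfrac L2\|v\|_{\bar A}^2 .
\end{equation}

From now on, CSGD means \eqref{eq:server}--\eqref{eq:csgd} with arbitrary initial vectors $\hat\nabla_m^0$. Its thresholds are independent copies of a variable $\tau\in[0,r^2]$, where $r>0$, and are independent of the data. The main case is the constant $\tau=r^2$. This is the algorithm of \cite{csgd} with zero confidence weight, a constant control-size and batch-size one. The next assumption is used only for CSGD.

\begin{assumption}[Spread noise]\label{ass:spread}
There are $q>0$ and $\Lambda<\infty$ such that, for all $m,\x,u,u'$ and $t>0$, the gradient $g=\nabla f_m(\x;\xi_m)$ satisfies
\begin{equation}\label{eq:spread}
\Prob\big(\|g-u\|^2>\tau,\ \|g-u'\|^2>\tau\big)\ge q,\qquad
\Prob\big(\big|\|g-u\|-\sqrt\tau\big|\le t\big)\le\Lambda t .
\end{equation}
\end{assumption}

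Additive Gaussian noise satisfies it for every constant threshold; see Section~\ref{sec:ex}. The following assumption is used only to count the uploads of BCSGD.

\begin{assumption}[Bounded noise]\label{ass:bounded}
For all $m$ and $\x$, $\|\nabla f_m(\x;\xi_m)-\nabla F_m(\x)\|\le G_m$ almost surely.
\end{assumption}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Notation}&{\bf Description}&{\bf CSGD}&{\bf BCSGD}\\ \hline
$\gamma$& sum of the step-sizes in a stage&$1/(64\Gamma^2L)$&$1/(64L)$\\ \hline
$\underline n$& shortest stage length&$\lceil1024\,\Gamma^2M/q\rceil$&$1$\\ \hline
$S^2$& effective variance&$G^2+Mr^2/q$&$G^2$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Constants of the two methods, with $\Gamma:=\frac3q\big(1+\frac{5r\Lambda}q\big)$.}
\label{tab}
\end{table}

With $\xi_m,\xi_m'$ and $\tau$ independent, define
\[
p_m(\x):=\Prob\big(\|\nabla f_m(\x;\xi_m)-\nabla f_m(\x;\xi_m')\|^2>\tau\big).
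\]
The following lemma carries the main work.

\begin{lemma}[One stage]\label{lem:stage}
Let Assumption~\ref{ass:local} hold. Consider BCSGD, or CSGD under Assumption~\ref{ass:spread}, with the constants of Table~\ref{tab}. Condition on the past before a stage of length $n\ge\underline n$. Let $\x_0,\ldots,\x_n$ be the iterates of the stage, and let $U_m$ be the number of uploads of worker $m$ in it. Put $\chi=\|\nabla F(\x_0)\|$ and $R=2\gamma(\chi+8S/\sqrt n)$. Then
\begin{equation}\label{eq:stage}
\big\|\E[\x_n-\x_0]+\gamma\nabla F(\x_0)\big\|\le\sqrt{\gamma L}\,R,\qquad
\E\max_{j\le n}\|\x_j-\x_0\|_{\bar A}^2\le R^2 .
\end{equation}
Moreover,
\begin{align}
|\E U_m-np_m(\x_0)|&\le4/q+n\Gamma L_mR/r&&\text{for CSGD},\label{eq:upA}\\
\E U_m&\le\sqrt{\de+\log n}\,\big(8\sqrt n+n\chi/G\big)&&\text{for BCSGD under Assumption~\ref{ass:bounded}}.\label{eq:upB}
\end{align}
\end{lemma}

\subsection{Polyak-\L ojasiewicz case}

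\begin{assumption}[Polyak-\L ojasiewicz condition]\label{ass:pl}
There is $\mu\in(0,L]$ with $2\mu(F(\x)-F^*)\le\|\nabla F(\x)\|^2$ for all $\x$.
\end{assumption}

In this subsection $n_s=\lceil\underline n(1-\gamma\mu/2)^{-s}\rceil$, so the step-size is asymptotically of order $1/(\mu k)$.

\begin{theorem}[Exact convergence at a constant threshold]\label{thm:csgd}
Under Assumptions~\ref{ass:local}, \ref{ass:spread} and~\ref{ass:pl}, CSGD satisfies $F(\x^k)\to F^*$ almost surely, and for every $k\ge1$,
\begin{equation}\label{eq:rate}
\E F(\x^k)-F^*\le C\Big(\frac{LS^2}{\mu^2k}+\frac{\underline n^2F_0}{\gamma^2\mu^2k^2}\Big).
\end{equation}
The expected upload frequency of worker $m$ in stage $s$ is $\E p_m(\x^{k_s})+o(1)$ as $s\to\infty$.
\end{theorem}

The standard guarantee for uncensored SGD is $O(LG^2/(\mu^2k))$ \cite{karimi}. A constant threshold therefore costs extra variance but causes no error floor.

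\begin{remark}
Both noise and symmetry matter. Without noise and with $F(x)=x^2/2$, a nonzero stale gradient is kept until the iterate has moved by $\sqrt\tau$. The iterates then cannot converge unless an upload is exactly zero. Next, freeze the iterate and let the gradient take two values $u,v$. Suppose that a new value $v$ replaces a held value $u$ with probability $\phi(u,v)>0$. The stationary odds of $u$ against $v$ are the true odds times $\phi(v,u)/\phi(u,v)$. Hence such a test is unbiased for all noise laws only if it is symmetric.
\end{remark}

\begin{theorem}[Communication saving]\label{thm:bcsgd}
Under Assumptions~\ref{ass:local} and~\ref{ass:pl}, BCSGD satisfies $F(\x^k)\to F^*$ almost surely, and for every $K\ge1$,
\[
\E F(\x^K)-F^*\le C\Big(\frac{LG^2}{\mu^2K}+\frac{L^2F_0}{\mu^2K^2}\Big).
\]
If Assumption~\ref{ass:bounded} also holds, the expected number of uploads of each worker in the first $K$ iterations is at most
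\begin{equation}\label{eq:total}
C\sqrt{\de+\log K}\,\Big(\sqrt{\frac{LK}{\mu}}+\frac{LF_0}{G^2}\Big).
\end{equation}
\end{theorem}

The variances enter through $G^2=\sum_mG_m^2$, so the linear speedup of SGD in the number of workers is retained.

\subsection{Nonconvex case}

\begin{theorem}[Nonconvex case]\label{thm:nonconvex}
Let Assumption~\ref{ass:local} hold. Consider BCSGD, or CSGD under Assumption~\ref{ass:spread}. Let $0<\epsilon^2\le\min\{F_0/\gamma,\ \gamma LS^2/\underline n\}$, and run $T=\lceil4F_0/(\gamma\epsilon^2)\rceil$ stages of length $n=\lceil3072\gamma LS^2/\epsilon^2\rceil$. Then
\[
\frac1T\sum_{s=0}^{T-1}\E\|\nabla F(\x^{k_s})\|^2\le\epsilon^2,\qquad K=Tn\le\frac{CLF_0S^2}{\epsilon^4}.
\]
For BCSGD under Assumption~\ref{ass:bounded}, each worker makes at most $C\sqrt{\de+\log n}\;LF_0G/\epsilon^3$ uploads in expectation.
\end{theorem}

\subsection{Lower bounds}

Call a rule \emph{forgetful} if the decision of worker $m$ at iteration $k$ depends only on $\xi_m^k$, on the record of earlier uploads, and on random bits independent of the data. The record lists the times, the senders and the underlying samples. The rules of \cite{lag,csgd,lasg} are forgetful for every choice of their thresholds.

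\begin{theorem}[Forgetful rules]\label{thm:forget}
For all $M,L,G$ and $U\ge1$ there are two problems with $d=1$ and $\mu=L$ that satisfy Assumptions~\ref{ass:local}, \ref{ass:bounded} and~\ref{ass:pl} and have the following property. Suppose that a forgetful rule runs for finitely many iterations and makes at most $U$ uploads in total, in expectation, on both problems. Then every estimate $\hat\x$ computed from the record satisfies, on one of them,
\[
\E F(\hat\x)-F^*\ge\frac{MG^2}{512\,LU}.
\]
\end{theorem}

Uncensored SGD has $U=MK$ and error of order $G^2/(LK)$, so it already matches this bound. The saving of BCSGD thus requires memory of the censored samples. The last theorem allows arbitrary memory.

\begin{theorem}[All censoring rules]\label{thm:lower}
Let $M=1$ and $f_1(\x;\xi)=\frac L2\|\x\|^2+G\ip\xi\x$, with $\xi$ uniform on $\{\pm d^{-1/2}\}^d$. Fix a constant step-size $\alpha\le1/L$, a horizon $K\ge2/(\alpha L)$, and $\epsilon>0$ with $N:=G^2/(L\epsilon)\ge3200$. With probability at least $1-1/K$ over the samples, the following holds for every $\x^0$ and every set of upload times that contains $k=1$. If $\frac1{K+1}\sum_{k=0}^K(F(\x^k)-F^*)\le\epsilon$, then the number of uploads is at least
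\begin{equation}\label{eq:lower}
\frac{\alpha LK}{C}\,\min\Big\{N,\ \sqrt{N\max\{1,d/\log K\}}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
BCSGD matches \eqref{eq:lower} up to logarithms. Start it at the minimizer of this problem, with stages of equal length $n=\Theta(N)$. By \eqref{eq:descent} and \eqref{eq:within} below, its expected error stays under $\epsilon/4$. There are $O(\alpha LK)$ stages, and by \eqref{eq:upB} each has $O(\min\{N,\sqrt{N(d+\log N)}\})$ expected uploads. Adding workers with zero loss extends the lower bound to the busiest worker, for every $M$.
\end{remark}

\section{Examples}\label{sec:ex}

We report no numerical experiments. Instead we check the assumptions on standard models.

\textbf{Additive noise.} Let the noise be additive, with a bounded density and unbounded support, and let $\tau=r^2$ be any constant. Choose three points of the support at mutual distances above $2r+2$. Two balls of radius $r$ miss the unit ball around one of them, which gives $q>0$. The bounded density gives $\Lambda<\infty$. For scalar noise $\mathcal N(0,\sigma^2)$, the limiting upload frequency of CSGD is $\Prob(|\mathcal N(0,2\sigma^2)|>r)$.

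\textbf{Finite datasets.} If $\sqrt\tau$ is uniform on $[r/2,r]$, the second part of \eqref{eq:spread} holds with $\Lambda=4/r$ for every noise law. The first part holds if, at every $\x$, any two balls of radius $r$ miss a fraction $q$ of the sample gradients.

\textbf{Logistic and softmax regression.} Let $f_m(\x;\xi)=\varphi(\ip a\x,y)$ with $\xi=(a,y)$, $\|a\|\le1$ and $|\varphi''|\le L_m$. Then \eqref{eq:smooth} holds with $A_m=aa^\top$, so $\de=1$ in every dimension. The noise is bounded if $\varphi'$ is, as for the logistic loss. Each upload is a multiple of one feature vector and inherits its sparsity. For softmax regression, $\de$ is at most the number of classes. A ridge term $\frac\beta2\|\x\|^2$ adds at most $\beta d/L_m$ to $\de$.

\section{Conclusions and discussions}

The results locate the role of the growing batch in censored SGD. It is not needed for exact convergence, which follows from the symmetry of the test when the noise is spread. It is not needed for a vanishing upload frequency either, since one balance vector reduces $K$ uploads to about $\sqrt{\de K}$. At a constant step-size, going below the square root requires a different message or a different server update.

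The absolute constants are not optimized. The upload bound for BCSGD assumes bounded noise, and it gives no saving until the stage length exceeds $\de$. Theorem~\ref{thm:lower} concerns constant step-sizes and the time-averaged error of the server's iterates. We leave open whether coordination lowers the total number of uploads of many workers.

\appendices

\section{Supporting lemma}

Call a random vector $Y$ \emph{$V$-subgaussian} if $\E e^{\ip vY}\le e^{V\|v\|^2/2}$ for all $v$. The parameters $V$ add for independent vectors. By H\"older's inequality, the parameters $\sqrt V$ add for arbitrary ones.

\begin{lemma}[Change of measure]\label{lem:kl}
Let $\mathrm{KL}(P\|Q)\le\mathcal K$. For $j=1,\ldots,n$, suppose that under $Q$ the vector $Y_j$ is $V$-subgaussian and independent of a random matrix $B_j$ with $0\preceq B_j\preceq I$ and $\tr B_j\le\de$. Then
\[
\E_P\max_j\|Y_j\|_{B_j}^2\le4V(\mathcal K+\de+\log n),\qquad\|\E_PY_j\|\le\sqrt{2V\mathcal K}.
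\]
\end{lemma}

\begin{proof}
We linearize the square with an independent $z\sim\mathcal N(0,I)$, as in \cite{hkz}. Given $B_j$,
\[
\E_Qe^{\|Y_j\|_{B_j}^2/(4V)}=\E_Q\E_ze^{\ip{B_j^{1/2}z}{Y_j}/\sqrt{2V}}\le\E_ze^{\|z\|_{B_j}^2/4}=\det(I-B_j/2)^{-1/2}\le e^{\de}.
\]
Now use the Donsker--Varadhan inequality $\E_PX\le\mathrm{KL}(P\|Q)+\log\E_Qe^X$. The choice $X=\max_j\|Y_j\|_{B_j}^2/(4V)$ gives the first claim. The choice $X=\ip v{Y_j}$, optimized over $v$, gives the second.
\end{proof}

\section{Proof of Lemma \ref{lem:swap}}

In (i), both the law of $(a,b)$ and the event of an exchange are invariant under exchanging $a$ and $b$. This proves the claim.

For (ii), put $\omega=(a,b,z)$ and $\omega^*=(b,a,-z)$. These have the same law, and $\Delta(\omega^*)=-\Delta(\omega)$. Let $\pi$ be the density of $e$. Given $(e,\omega)$, the test fails with probability $\min\{1,\pi(e+\Delta)/\pi(e)\}$. Consider the expectation of a bounded function $\phi$ of the output. After the substitution $e\to e-\Delta$, the contribution of a failed test is
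\[
\E_\omega\int\phi(e,\omega)\min\{\pi(e-\Delta(\omega)),\pi(e)\}\,de .
\]
After the substitution $\omega\to\omega^*$, the contribution of a passed test is
\[
\E_\omega\int\phi(e,\omega)\big[\pi(e)-\min\{\pi(e),\pi(e-\Delta(\omega))\}\big]\,de .
\]
The two add up to $\E_\omega\int\phi(e,\omega)\pi(e)\,de$. \qed

\section{Proof of Lemma \ref{lem:stage} for CSGD}

{\bf Step 1. A Poisson equation.}
Fix a worker and let $g=\nabla f_m(\x_0;\xi_m)$. Let $\mathsf T$ be the Markov kernel that replaces $u$ by $g$ when $\|g-u\|^2>\tau$. By Lemma~\ref{lem:swap}(i), the law of $g$ is invariant for $\mathsf T$. By \eqref{eq:spread}, two copies of the chain driven by the same $(g,\tau)$ merge with probability at least $q$ at each step.

Let $\psi(u,g)$ be either the vector $u-g$ or the constant $r$. Put
\[
b(u)=\E\big[\psi(u,g)\mathbf 1\{\|g-u\|^2\le\tau\}\big],
\]
and let $\bar b$ be the mean of $b$ under the invariant law. For $\psi=u-g$, antisymmetry gives $\bar b=0$. For $\psi=r$, we have $\bar b=r(1-p_m(\x_0))$. Since $\|b\|\le r$, the coupling gives $\|\mathsf T^ib-\bar b\|\le2r(1-q)^i$. Hence $h:=\sum_{i\ge0}(\mathsf T^ib-\bar b)$ satisfies $\|h\|\le2r/q$ and $h-\mathsf Th=b-\bar b$. Define
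\[
\Phi(u,g)=\begin{cases}\psi(u,g),&\|g-u\|^2\le\tau,\\ h(g)-h(u),&\text{otherwise}.\end{cases}
\]
The Poisson equation says that $\E\Phi(u,g)=\bar b$ for every $u$.

{\bf Step 2. Stability.}
Let $\|u-u'\|=t$, and split the identity $\E[\Phi(u,g)-\Phi(u',g)]=0$ into three events. If both tests pass, which has probability at least $q$, the difference equals $h(u')-h(u)$. If both fail, its norm is at most $t$. The tests disagree with probability at most $\Lambda t$, and then the norm is at most $5r/q$. So $q\|h(u)-h(u')\|\le(1+5r\Lambda/q)t$, which means that $h$ is $\Gamma/3$-Lipschitz.

Now let $g'=\nabla f_m(\x;\xi_m)$, so that $\|g'-g\|\le t:=L_m\|\x-\x_0\|$. When the tests for $g$ and $g'$ agree, $\Phi$ changes by at most $\Gamma t/3$. Disagreements contribute at most $5r\Lambda t/q\le\Gamma t/3$ in expectation. Therefore
\begin{equation}\label{eq:pert}
\|\E\Phi(u,g')-\bar b\|\le\tfrac23\Gamma L_m\|\x-\x_0\|\quad\text{for all }u,\x .
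\end{equation}

{\bf Step 3. The iterates.}
Take $\psi=u-g$. Let $g_j$ and $\hat g_j$ be the new and the held gradient at iteration $j$ of the stage. Put $\Phi_j=\Phi(\hat g_{j-1},g_j)$ and $h_j=h(\hat g_j)$. Then $\hat g_j=g_j+\Phi_j-(h_j-h_{j-1})$. Let $D^2=\E\max_j\|\x_j-\x_0\|^2$, which is finite because $\|\hat g_j-g_j\|\le r$.

Let $N_j$ be the martingale obtained by summing $g_i+\Phi_i$, minus its conditional mean, over $i\le j$ and over the workers. By \eqref{eq:pert},
\begin{equation}\label{eq:decA}
\x_j-\x_0=-\frac\gamma n\big(j\nabla F(\x_0)+N_j+J_j\big),\qquad\|J_j\|\le n\Gamma L\max_i\|\x_i-\x_0\|+\frac{4Mr}q .
\end{equation}
Since $S^2\ge Mr^2/q$ and $n\ge16M/(q\gamma L)$, the last term is at most $S\sqrt{n\gamma L}$.

By \eqref{eq:pert}, the conditional mean of $h_j-h_{j-1}$ has norm at most $r+\Gamma L_m\|\x_{j-1}-\x_0\|$. We also have
\[
\|\Phi_j\|^2\le r^2+\|h_j-h_{j-1}\|^2=r^2+\|h_j\|^2-\|h_{j-1}\|^2-2\ip{h_{j-1}}{h_j-h_{j-1}}.
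\]
Summing and using $n\ge1/q$,
\[
\sum_j\E\|\Phi_j\|^2\le nr^2+\frac{4r^2}{q^2}+\frac{4nr}q(r+\Gamma L_mD)\le\frac{11nr^2}q+2n^2\Gamma^2L_m^2D^2 .
\]
The increments of different workers are conditionally independent, so $\E\|N_n\|^2\le22nS^2+4n^2\Gamma^2L^2D^2$. Doob's $L^2$ inequality and \eqref{eq:decA} now give
\[
D\le\gamma(\chi+11S/\sqrt n)+5\gamma\Gamma LD .
\]
As $\gamma\Gamma L\le1/64$, we obtain $D\le R$, which implies the second part of \eqref{eq:stage}. Also $\gamma\Gamma L=\sqrt{\gamma L}/8$, so $\frac\gamma n\E\|J_n\|\le\sqrt{\gamma L}\,(R/8+R/16)$. This is the first part.

{\bf Step 4. The uploads.}
Take $\psi=r$. Then $r(n-U_m)=\sum_j\Phi_j-h_n+h_0$. Taking expectations, and using \eqref{eq:pert} and $D\le R$, gives \eqref{eq:upA}. \qed

\section{Proof of Lemma \ref{lem:stage} for BCSGD}

We drop the worker index when one worker is considered. At iteration $j$ of the stage, let $\xi_j,g_j$ be the new sample and gradient, and let $I_j$ indicate an upload. Let $\hat\xi_j,\hat g_j,e_j$ be the held sample, the held gradient and the balance vector after that iteration. Put $\tilde g(\xi)=\nabla f_m(\x_0;\xi)$ and, for $j\ge2$,
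\[
\delta_j=g_j-\hat g_{j-1},\qquad\tilde\delta_j=\tilde g(\xi_j)-\tilde g(\hat\xi_{j-1}),\qquad\Sigma_j=\frac{c_m}{2n}\big[A_m(\xi_j)+A_m(\hat\xi_{j-1})\big].
\]
Define
\[
D_m=\max_{1\le j\le n}\|\x_{j-1}-\x_0\|_{A_m(\xi_{m,j})},\qquad D_0=\max_{1\le j\le n}\|\x_j-\x_0\|_{\bar A},\qquad D^2=\max_{0\le m\le M}\E D_m^2 .
\]
The number $D$ is finite, because $(1-\gamma L)\max_j\|\x_j-\x_0\|\le\gamma\sum_m\max_j\|\tilde g_m(\xi_{m,j})\|$. Every held gradient was computed within the stage. Hence, by \eqref{eq:smooth}, the errors $\zeta_j=g_j-\tilde g(\xi_j)$ and $\hat\zeta_j=\hat g_j-\tilde g(\hat\xi_j)$ satisfy
\begin{equation}\label{eq:zeta}
|\ip{\zeta_j}v|\le L_mD_m\|v\|_{A_m(\xi_j)},\qquad|\ip{\hat\zeta_j}v|\le L_mD_m\|v\|_{A_m(\hat\xi_j)}\qquad\text{for all }v .
\end{equation}

{\bf Step 1. A reference law.}
Every quantity in the stage, including the iterates, is a function of the variables $(e_{m,1},\xi_{m,j},\Delta_{m,j},\tau_{m,j})_{m,j}$. Let $P$ be their true law. Under $P$, given the past and the current samples, the vectors $\Delta_j$ of the workers are independent with laws $\mathcal N(\delta_j,\Sigma_j)$. Let $Q$ be the law obtained by replacing these with $\mathcal N(\tilde\delta_j,\Sigma_j)$. An expectation without a subscript is taken under $P$.

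We have $\delta_j-\tilde\delta_j=\zeta_j-\hat\zeta_{j-1}$. By \eqref{eq:zeta},
\[
|\ip{\delta_j-\tilde\delta_j}v|\le2L_mD_m\sqrt{n/c_m}\,\|v\|_{\Sigma_j}\quad\text{for all }v .
\]
Thus $\delta_j-\tilde\delta_j=\Sigma_j^{1/2}y$ for some $y$ with $\|y\|^2\le4nL_m^2D_m^2/c_m$. The relative entropy of the two Gaussians is at most $\|y\|^2/2$. The chain rule and $c_m\ge cL_m/(2L)$ give
\begin{equation}\label{eq:K}
\mathrm{KL}(P\|Q)\le\sum_m\frac{2n^2L_m^2D^2}{c_m}\le\mathcal K:=\frac{4n^2L^2D^2}c .
\end{equation}

{\bf Step 2. The censoring error under $Q$.}
Under $Q$ the workers are independent, and each performs the step of Lemma~\ref{lem:swap}(ii) with $g=\tilde g$. By induction, $e_j\sim\mathcal N(0,c_mI)$ and $\hat\xi_j$ are independent, and $\hat\xi_j$ has the law of $\xi_m$.

Write $\Delta_j=\tilde\delta_j+\tilde w_j$ with $\tilde w_j=\Sigma_j^{1/2}z_j$ and $z_j$ standard normal. Put $\tilde w_j'=(1-2I_j)\tilde w_j$. Since $e_j-e_1=\sum_{i=2}^j(1-I_i)\Delta_i$,
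\begin{equation}\label{eq:Z}
Z_{m,j}:=\sum_{i=1}^j\big[\tilde g(\xi_i)-\tilde g(\hat\xi_i)\big]=\sum_{i=2}^j(1-I_i)\tilde\delta_i=e_j-e_1-\frac12\sum_{i=2}^j\tilde w_i-\frac12\sum_{i=2}^j\tilde w_i' .
\end{equation}
Each $\tilde w_i$ is conditionally centered Gaussian with covariance at most $(c_m/n)I$. So $\sum_i\tilde w_i$ is $c_m$-subgaussian.

The same holds for $\sum_i\tilde w_i'$, by conditioning in the opposite direction of time. Let $(e_i,\hat\xi_i,b_i',z_i')$ be the output of step $i$ in Lemma~\ref{lem:swap}(ii). Then $\tilde w_i'=\Sigma_i^{1/2}z_i'$, and $\Sigma_i$ is a function of $(\hat\xi_i,b_i')$. By that lemma, $z_i'$ is standard normal and independent of $(e_i,\hat\xi_i,b_i')$ and of the later inputs $(\xi_l,z_l,\tau_l)_{l>i}$. These variables determine every $\tilde w_l'$ with $l>i$. Conditioning on them gives
\[
\E_Q\exp\Big\langle v,\sum_{l=i}^j\tilde w_l'\Big\rangle\le e^{c_m\|v\|^2/(2n)}\,\E_Q\exp\Big\langle v,\sum_{l=i+1}^j\tilde w_l'\Big\rangle,
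\]
and we iterate this from $i=2$.

By \eqref{eq:Z}, $Z_{m,j}$ is $9c_m$-subgaussian under $Q$. Therefore $Z_j:=\sum_mZ_{m,j}$ is $9c$-subgaussian under $Q$.

{\bf Step 3. The iterates under $P$.}
Let $N_j=\sum_m\sum_{i\le j}[\tilde g_m(\xi_{m,i})-\nabla F_m(\x_0)]$ and $J_j=\sum_m\sum_{i\le j}\hat\zeta_{m,i}$. Then
\begin{equation}\label{eq:decB}
\x_j-\x_0=-\frac\gamma n\big(j\nabla F(\x_0)+N_j-Z_j+J_j\big).
\end{equation}
In $L^2(P)$, the norm of $\max_j\|N_j\|$ is at most $2G\sqrt n$ by Doob's inequality. The norm of $\max_j\|J_j\|$ is at most $nLD$ by \eqref{eq:zeta}.

Under $Q$, $Z_{j-1}$ is independent of $\xi_{m,j}$. So Lemma~\ref{lem:kl} applies both to $\max_j\|Z_{j-1}\|_{A_m(\xi_{m,j})}$ and to $\max_j\|Z_j\|_{\bar A}$. It bounds their $L^2(P)$ norms by
\[
\sqrt{36c(\mathcal K+\bar d)}\le12nLD+6G\sqrt n .
\]
Inserting these bounds in \eqref{eq:decB} gives
\[
D\le\gamma(\chi+8G/\sqrt n)+13\gamma LD=\tfrac12R+\tfrac{13}{64}D .
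\]
Hence $D\le\frac{32}{51}R$, which proves the second part of \eqref{eq:stage}. Lemma~\ref{lem:kl} also gives $\|\E Z_n\|\le\sqrt{18c\mathcal K}\le9nLD$. As $\E N_n=0$ and $\sqrt{\gamma L}=1/8$,
\[
\big\|\E[\x_n-\x_0]+\gamma\nabla F(\x_0)\big\|\le10\gamma LD\le\sqrt{\gamma L}\,R .
\]

{\bf Step 4. The uploads under $P$.}
Fix a worker, and let all sums run over $2\le j\le n$. Put
\[
\Theta_j=\frac{\ip{e_{j-1}}{\Delta_j}+\frac12\|\Delta_j\|^2}{c_m},\qquad a_j=1-e^{-\max\{\Theta_j,0\}} .
\]
Then $a_j$ is the conditional probability of an upload just before $\tau_j$ is drawn. Since $0\le a_j\le\max\{\Theta_j,0\}$,
\begin{equation}\label{eq:Xi}
\Xi:=\sum_j\E a_j^2\le\sum_j\E[a_j\Theta_j]=\sum_j\E[I_j\Theta_j].
\end{equation}
We bound the right side by a telescoping identity. Let $u_j=\hat g_j-\nabla F_m(\x_0)$. An upload changes only $u$, and a silent step changes only $e$. So
\[
\ip{e_j}{u_j}-\ip{e_{j-1}}{u_{j-1}}=I_j\ip{e_{j-1}}{\delta_j}+(1-I_j)\ip{\Delta_j}{u_{j-1}} .
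\]
With the true dither $w_j=\Delta_j-\delta_j$, this yields
\begin{equation}\label{eq:virial}
c_m\sum_jI_j\Theta_j\le\Big[\ip{e_n}{u_n}-\ip{e_1}{u_1}\Big]+\frac12\sum_j\big(\|\Delta_j\|^2+\|u_{j-1}\|^2\big)+\sum_jI_j\ip{e_{j-1}}{w_j}.
\end{equation}
Put $B=G_m+L_mD$ and $X=c_m(\mathcal K+\bar d)$. We bound the expectations of the three terms.

For the first, $\E\ip{e_1}{u_1}=0$. Write $u_n=\nu+\hat\zeta_n$ with $\nu=\tilde g(\hat\xi_n)-\nabla F_m(\x_0)$. Assumption~\ref{ass:bounded} gives $\|\nu\|\le G_m$. By \eqref{eq:zeta},
\[
\ip{e_n}{u_n}\le G_m\|e_n\|_{\nu\nu^\top/G_m^2}+L_mD_m\|e_n\|_{A_m(\hat\xi_n)} .
\]
Both matrices are functions of $\hat\xi_n$, which is independent of $e_n$ under $Q$. Lemma~\ref{lem:kl} and the Cauchy--Schwarz inequality give $\E\ip{e_n}{u_n}\le2B\sqrt X\le B^2+X$.

For the second, Assumption~\ref{ass:bounded} and \eqref{eq:zeta} give $\E\|u_j\|^2\le B^2$ and $\E\|\Delta_j\|^2\le4B^2+c_m\de/n$. So its expectation is at most $\frac52nB^2+\frac12X$.

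For the third, $e_{j-1}$ is independent of $\Sigma_j$ under $Q$. Lemma~\ref{lem:kl}, applied with the matrix $n\Sigma_j/c_m$, gives $\E\ip{e_{j-1}}{w_j}^2=\E\|e_{j-1}\|_{\Sigma_j}^2\le4c_mX/n$. Hence
\[
\sum_j\E\big[I_j\ip{e_{j-1}}{w_j}\big]=\sum_j\E\big[a_j\ip{e_{j-1}}{w_j}\big]\le\frac{c_m}2\Xi+2X .
\]

Combining these bounds with \eqref{eq:Xi} and \eqref{eq:virial} gives $\Xi\le7nB^2/c_m+7(\mathcal K+\bar d)$. By \eqref{eq:control} and \eqref{eq:K}, $nB^2/c_m\le4\bar d+\mathcal K$. From $LD\le LR=(\chi+8G/\sqrt n)/32$ we get $\mathcal K\le\bar d\big(\frac12+\frac{n\chi^2}{128G^2}\big)$. Therefore
\[
\Xi\le35\bar d+14\mathcal K\le\bar d\,(42+n\chi^2/G^2).
\]
Finally, $\E U_m=1+\sum_j\E a_j\le1+\sqrt{n\Xi}$, which gives \eqref{eq:upB}. \qed

\section{Proofs of Theorems \ref{thm:csgd}, \ref{thm:bcsgd} and \ref{thm:nonconvex}}

Put $V_s=\E F(\x^{k_s})-F^*$, $\chi_s=\|\nabla F(\x^{k_s})\|$ and $C_0=768$.

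{\bf Step 1. Descent over a stage.}
By \eqref{eq:upper} and \eqref{eq:stage}, conditionally on the past,
\[
\E F(\x_n)-F(\x_0)\le-\gamma\chi^2+\chi\sqrt{\gamma L}\,R+\tfrac L2R^2\le-\tfrac34\gamma\chi^2+\tfrac32LR^2 .
\]
Since $\gamma L\le1/64$, we have $LR^2\le\gamma\chi^2/8+512\gamma^2LS^2/n$. Hence
\begin{equation}\label{eq:descent}
V_{s+1}\le V_s-\tfrac\gamma2\E\chi_s^2+C_0\gamma^2LS^2/n_s .
\end{equation}
Adding \eqref{eq:upper} for $v$ and $-v$ gives $F(\x+v)-F^*\le2(F(\x)-F^*)+L\|v\|_{\bar A}^2$. Together with \eqref{eq:stage} and $\|\nabla F\|^2\le2L(F-F^*)$, this yields
\begin{equation}\label{eq:within}
\E\max_{k_s\le k\le k_{s+1}}\big(F(\x^k)-F^*\big)\le3V_s+C_0\gamma^2LS^2/n_s .
\end{equation}

{\bf Step 2. Convergence under Assumption~\ref{ass:pl}.}
Put $a=\gamma\mu$ and $\lambda=(1-a/2)^{-1}$, so that $1-a\le\lambda^{-2}$. By \eqref{eq:descent}, $V_{s+1}\le(1-a)V_s+C_0\gamma^2LS^2\lambda^{-s}/\underline n$. Thus
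\begin{equation}\label{eq:Vs}
V_s\le\lambda^{-2s}F_0+\frac{2C_0\gamma^2LS^2}{a\underline n}\lambda^{-s}.
\end{equation}
The right side of \eqref{eq:within} is therefore summable in $s$, and $F(\x^k)\to F^*$ almost surely. If $k$ lies in stage $s$, then $k\le\sum_{i\le s}2\underline n\lambda^i\le4\underline n\lambda^s/a$. Substituting $\lambda^{-s}\le4\underline n/(ak)$ in \eqref{eq:within} and \eqref{eq:Vs} proves \eqref{eq:rate} for both methods. The frequency formula for CSGD follows from \eqref{eq:upA}, because $n_s\to\infty$ and $\E\chi_s\to0$.

{\bf Step 3. Uploads of BCSGD under Assumption~\ref{ass:pl}.}
Here $\underline n=1$ and $\lambda^i\le n_i\le2\lambda^i$. Let $K$ lie in stage $s$. Then $K\ge(\lambda^s-1)/(\lambda-1)$, so $\lambda^s\le1+aK$. By \eqref{eq:upB} and $n\chi/G\le\sqrt n+n^{3/2}\chi^2/G^2$, the expected number of uploads is at most
\begin{equation}\label{eq:count}
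C\sqrt{\de+\log K}\,\Big(Y+\frac1{G^2}\sum_{i\le s}\lambda^{3i/2}\E\chi_i^2\Big),\qquad Y:=\sum_{i\le s}\lambda^{i/2}\le\frac4a\sqrt{1+aK}.
\end{equation}
Summation by parts, $1-\lambda^{-3/2}\le a$ and \eqref{eq:Vs} give
\[
\sum_{i\le s}\lambda^{3i/2}(V_i-V_{i+1})\le F_0+a\sum_{i\le s}\lambda^{3i/2}V_i\le5F_0+2C_0\gamma^2LG^2Y .
\]
By \eqref{eq:descent}, it follows that $\sum_{i\le s}\lambda^{3i/2}\E\chi_i^2\le10F_0/\gamma+6C_0\gamma LG^2Y$. Inserting this in \eqref{eq:count} proves \eqref{eq:total} when $aK\ge1$. When $aK<1$, the trivial bound $K\le\sqrt{K/a}$ suffices.

{\bf Step 4. The nonconvex case.}
Summing \eqref{eq:descent} gives
\[
\frac1T\sum_{s<T}\E\chi_s^2\le\frac{2F_0}{\gamma T}+\frac{2C_0\gamma LS^2}n\le\epsilon^2 .
\]
The restriction on $\epsilon$ ensures $n\ge\underline n$, $T\le5F_0/(\gamma\epsilon^2)$ and $n\le3073\gamma LS^2/\epsilon^2$. These inequalities bound $K$. By \eqref{eq:upB} and Jensen's inequality, each BCSGD worker makes at most $T\sqrt{\bar d}\,(8\sqrt n+n\epsilon/G)\le C\sqrt{\bar d}\,LF_0G/\epsilon^3$ uploads in expectation. \qed

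\section{Proof of Theorem \ref{thm:forget}}

Let $f_m(x;\xi)=\frac L{2M}(x-b\xi)^2$ with $b=G\sqrt M/(2L)$, where $\xi\in\{\pm1\}$ has mean $\theta$. The assumptions hold with $L_m=L/M$ and $G_m=G/\sqrt M$, and $F(x)-F^*=\frac L2(x-b\theta)^2$. The two problems are $\theta=0$ and $\theta=\theta_1:=1/(2\sqrt U)$.

Condition on all the random bits. Given the record so far, worker $m$ uploads at iteration $k$ exactly when $\xi_m^k$ lies in a known subset of $\{\pm1\}$. If this subset is empty, the outcome carries no information. Otherwise the outcome reveals $\xi_m^k$, and for $\theta=0$ an upload occurs with probability at least $1/2$. So for $\theta=0$ the expected number of revealed samples is at most $2U$.

Each revealed sample contributes $-\frac12\log(1-\theta_1^2)\le\theta_1^2$ to the relative entropy of the record under $\theta=0$ with respect to $\theta=\theta_1$. By the chain rule, this relative entropy is at most $2U\theta_1^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, on one of the two problems, $|\hat x-b\theta|\ge b\theta_1/2$ with probability at least $1/4$. The expected error there is at least $Lb^2\theta_1^2/32=MG^2/(512LU)$. \qed

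\section{Proof of Theorem \ref{thm:lower}}

{\bf Step 1. Few samples cannot cancel.}
We use \cite[Lemma 5.1]{rip}. It gives an absolute constant $c_0>0$ such that $s<d$ independent vectors $\xi^i$, uniform on $\{\pm d^{-1/2}\}^d$, satisfy
\begin{equation}\label{eq:rip}
\Big\|\sum_it_i\xi^i\Big\|\ge\tfrac12\|t\|\quad\text{for all }t\in\mathbb R^s
\end{equation}
with probability at least $1-2\cdot24^se^{-c_0d}$. Let $s_0=\max\{1,\lfloor c_1d/\log K\rfloor\}$ for a small absolute constant $c_1>0$. By a union bound, with probability at least $1-1/K$ every set of at most $s_0$ of the $K$ samples satisfies \eqref{eq:rip}. For $s_0=1$ this holds surely. The rest of the proof is deterministic.

{\bf Step 2. The held noise must cancel.}
Put $\eta=\alpha L$, $y^k=\x^k/(\alpha G)$ and $\rho=\sqrt{2/N}/\eta$. The hypothesis reads $\sum_{k=0}^K\|y^k\|^2\le(K+1)\rho^2$. If $j\le k$ is the latest upload time, put $\hat y^k=y^{j-1}$ and $\hat\xi^k=\xi^j$. Then
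\begin{equation}\label{eq:y}y^k=y^{k-1}-\eta\hat y^k-\hat\xi^k .
\end{equation}
While one gradient is held, the iterate moves along a line. For all vectors $y,v$ and integers $l\ge1$, minimizing over $v$ gives
\[
\sum_{i=0}^{l-1}\|y+iv\|^2\ge\Big(l-\frac{3l(l-1)}{2(2l-1)}\Big)\|y\|^2\ge\frac l4\|y\|^2 .
\]
Applying this to each holding period gives $\sum_{k=1}^K\|\hat y^k\|^2\le4(K+1)\rho^2$. Therefore, for every integer $1\le W\le1/\eta$, \eqref{eq:y} and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:win}
\sum_{k=0}^{K-W}\Big\|\sum_{i=k+1}^{k+W}\hat\xi^i\Big\|\le2\sum_{k=0}^K\|y^k\|+\eta W\sum_{k=1}^K\|\hat y^k\|\le4(K+1)\rho .
\end{equation}
The case $W=1$ shows that $\rho\ge1/8$.

{\bf Step 3. Counting uploads.}
Take $s=\min\{s_0,\lfloor N/3200\rfloor\}$ and $W=\lceil32\rho\sqrt s\rceil$. Then $W\le40\rho\sqrt s\le1/\eta\le K/2$.

Suppose that the window $\{k+1,\ldots,k+W\}$ contains fewer than $s$ uploads. It then uses at most $s$ distinct samples, with multiplicities that sum to $W$. By \eqref{eq:rip}, its term in \eqref{eq:win} is at least $W/(2\sqrt s)\ge16\rho$. So there are at most $(K+1)/4$ such windows.

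There are at least $(K+1)/2$ windows in all, so at least $K/4$ of them contain $s$ or more uploads. Each upload lies in at most $W$ windows. The number of uploads is therefore at least
\[
\frac{sK}{4W}\ge\frac{K\sqrt s}{160\rho}\ge\frac{\alpha LK\sqrt{sN}}{230},
\]
which gives \eqref{eq:lower}. \qed

\begin{thebibliography}{99}

\bibitem{csgd}
W.~Li, T.~Chen, L.~Li, Z.~Wu, and Q.~Ling.
\newblock Communication-censored distributed stochastic gradient descent.
\newblock {\em arXiv:1909.03631}, 2019.

\bibitem{sod}
M.~Mi\'skowicz.
\newblock Send-on-delta concept: An event-based data reporting strategy.
\newblock {\em Sensors}, 6(1), 2006.

\bibitem{lag}
T.~Chen, G.~B. Giannakis, T.~Sun, and W.~Yin.
\newblock {LAG}: Lazily aggregated gradient for communication-efficient distributed learning.
\newblock In {\em Proc. NeurIPS}, 2018.

\bibitem{3pc}
P.~Richt\'arik, I.~Sokolov, I.~Fatkhullin, E.~Gasanov, Z.~Li, and E.~Gorbunov.
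\newblock {3PC}: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation.
\newblock In {\em Proc. ICML}, 2022.

\bibitem{lasg}
T.~Chen, Y.~Sun, and W.~Yin.
\newblock {LASG}: Lazily aggregated stochastic gradients for communication-efficient distributed learning.
\newblock {\em arXiv:2002.11360}, 2020.

\bibitem{local}
S.~U. Stich.
\newblock Local {SGD} converges fast and communicates little.
\newblock In {\em Proc. ICLR}, 2019.

\bibitem{yujin}
H.~Yu and R.~Jin.
\newblock On the computation and communication complexity of parallel {SGD} with dynamic batch sizes for stochastic non-convex optimization.
\newblock In {\em Proc. ICML}, 2019.

\bibitem{lena}
H.~S. Ghadikolaei, S.~U. Stich, and M.~Jaggi.
\newblock {LENA}: Communication-efficient distributed learning with self-triggered gradient uploads.
\newblock In {\em Proc. AISTATS}, 2021.

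\bibitem{ocs}
W.~Chen, S.~Horv\'ath, and P.~Richt\'arik.
\newblock Optimal client sampling for federated learning.
\newblock {\em Trans. Machine Learning Res.}, 2022.

\bibitem{area}
M.~Mi\'skowicz.
\newblock Asymptotic effectiveness of the event-based sampling according to the integral criterion.
\newblock {\em Sensors}, 7(1), 2007.

\bibitem{metropolis}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E.~Teller.
\newblock Equation of state calculations by fast computing machines.
\newblock {\em J. Chem. Phys.}, 21(6), 1953.

\bibitem{guided}
P.~Gustafson.
\newblock A guided walk {M}etropolis algorithm.
\newblock {\em Statistics and Computing}, 8, 1998.

\bibitem{als}
R.~Alweiss, Y.~P. Liu, and M.~Sawhney.
\newblock Discrepancy minimization via a self-balancing walk.
\newblock In {\em Proc. STOC}, 2021.

\bibitem{lss}
Y.~P. Liu, A.~Sah, and M.~Sawhney.
\newblock A {G}aussian fixed point random walk.
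\newblock In {\em Proc. ITCS}, 2022.

\bibitem{sv}
G.~Smirnov and R.~Vershynin.
\newblock Discrepancy and {F}isher information.
\newblock Preprint.

\bibitem{thinning}
R.~Dwivedi and L.~Mackey.
\newblock Kernel thinning.
\newblock In {\em Proc. COLT}, 2021.

\bibitem{grab}
Y.~Lu, W.~Guo, and C.~De~Sa.
\newblock {GraB}: Finding provably better data permutations than random reshuffling.
\newblock In {\em Proc. NeurIPS}, 2022.

\bibitem{bmp}
A.~Benveniste, M.~M\'etivier, and P.~Priouret.
\newblock {\em Adaptive Algorithms and Stochastic Approximations}.
\newblock Springer, 1990.

\bibitem{lz}
T.~J. Lyons and W.~Zheng.
\newblock A crossing estimate for the canonical process on a {D}irichlet space and a tightness result.
\newblock {\em Ast\'erisque}, 157--158, 1988.

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt.
\newblock Linear convergence of gradient and proximal-gradient methods under the {P}olyak-{\L}ojasiewicz condition.
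\newblock In {\em Proc. ECML PKDD}, 2016.

\bibitem{hkz}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
\newblock A tail inequality for quadratic forms of subgaussian random vectors.
\newblock {\em Electron. Commun. Probab.}, 17, 2012.

\bibitem{rip}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
\newblock A simple proof of the restricted isometry property for random matrices.
\newblock {\em Constructive Approximation}, 28(3), 2008.

\end{thebibliography}

\end{document}
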